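# Deterministic Stepsize Rules Cannot Match Nesterov's Rate in Smooth Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral gradient methods often outrun Nesterov's method in practice, notably in sparse inverse covariance selection. We ask whether some stepsize formula or line search can give a gradient method the worst-case guarantee of Nesterov's method. We show that no deterministic rule with nonnegative stepsizes can do so. For every such rule, every horizon $T$ and every $p>p_*=1.7013\ldots$, there is an $L$-smooth convex function, in sufficiently high dimension, on which the first $T$ iterates all have error at least $c_pLR^2/T^p$. Here $R$ bounds the initial distance to a minimizer. The rule may know the whole objective on the affine space spanned by its past search directions, and it may evaluate additional gradients there. The bound covers the spectral projected gradient method with any deterministic spectral formula and any nonmonotone memory. We also prove that bounded stepsize rules which depend continuously on gradient inner products and line-search data have the same optimal worst-case error as stepsizes fixed in advance.

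## 1 Introduction

Many estimation problems are solved by minimizing a smooth convex function over a simple set. For sparse inverse covariance selection with partially known conditional independence, Lu [10] reduced the computation to a sequence of problems

$$\min\{f(x):\ x\in\mathcal U\},\tag{1}$$

where $\mathcal U$ is a box and $f$ is convex with an $L$-Lipschitz gradient. He compared two approaches to (1). One is based on Nesterov's method [13]. Accelerated methods of this kind combine several gradients in each step, and reach error $O(LR^2/T^2)$ in $T$ iterations from a point at distance $R$ from a minimizer.

The other approach is the spectral projected gradient (SPG) method of Birgin et al. [3]. It moves along the current projected gradient only. Its stepsize comes from the formula of Barzilai and Borwein [2] and the nonmonotone line search of Grippo et al. [6]. Lu proved only finite termination for this approach, yet it was usually the faster one in his experiments.

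This raises the question of whether well-chosen stepsizes can replace momentum altogether. On unconstrained quadratics they can, as Young's Chebyshev stepsizes show [15]. On general smooth convex functions they can in part. Altschuler and Parrilo [1] obtained error $O(LR^2/T^{p_s})$, with $p_s=\log_2(1+\sqrt2)\approx1.27$, from a schedule fixed in advance; see also Grimmer et al. [5].

The negative results known to us are of two kinds. The first concerns individual rules. De Klerk et al. [4] determined the worst case of exact line search. Li and Sun [9] and Li et al. [8] constructed slowly or merely linearly convergent Barzilai–Borwein sequences. The second kind concerns schedules fixed in advance. Ma and Chen [11] proved that these cannot attain the exponent 2. Jung et al. [7] and Ye and Liu [14] strengthened this result, the latter to the exponent $p_s+o(1)$.

In the second group of results, the hard function is built from the complete schedule. That is circular when the stepsizes depend on the function. A line search causes a further difficulty, because it inspects the function beyond the point where the step will end. To our knowledge, the best lower bound for arbitrary adaptive rules has remained the classical $\Omega(LR^2/T^2)$ of Nemirovski and Yudin [12], which does not separate them from Nesterov's method.

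In this paper we establish such a separation. Let $p_*=1.7013\ldots$ be defined by

$$(p_*-1)\,e^{p_*-1}=\sqrt2 .\tag{2}$$

For every $p>p_*$, we show that each deterministic gradient method with nonnegative stepsizes has worst-case error $\Omega(LR^2/T^p)$ in high dimension (Theorem 2.5). Accuracy $\epsilon$ therefore requires $\Omega((LR^2/\epsilon)^{0.587})$ iterations, against $O((LR^2/\epsilon)^{1/2})$ for Nesterov's method. The rule may be discontinuous, may have unlimited memory, and is not charged for its line searches. For a class of continuous rules we prove a sharp statement: adaptivity does not improve the worst case at all (Theorem 3.1).

These results concern the class of smooth convex functions. We do not claim them for the particular log-determinant objective of [10].

Our construction borrows three ideas. Using long steps to pass the error to a new coordinate is due to [11]. Doing so with a chain of one-sided Huber functions follows [7]. Completing the function while the method runs is the resisting oracle technique of [12].

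We add two ingredients. A memoryless mixture of chains removes the need to know future stepsizes. A small population of decoy chains then allows us to alter the function *after* a step has been chosen, without changing any function value or gradient inner product that the method has seen. None of our proofs relies on the lower bounds cited above.

Subsection 1.1 fixes the notation. Section 2 describes the class of methods, proves the lower bound and applies it to SPG-type methods. Section 3 treats continuous rules, and Section 4 lists what remains open.

### 1.1 Notation

A function on a real Hilbert space is *$L$-smooth* if it is differentiable and its gradient is $L$-Lipschitz. An *$(L,R)$-instance* is a pair $(f,x_0)$, where $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth and has a minimizer within distance $R$ of $x_0$. The minimum value is denoted by $f^*$. We write $v_+=\max\{v,0\}$, and $\mathbb E[X;A]$ for the expectation of $X$ times the indicator of the event $A$. Finally, $u_*=2(p_*-1)$, so that $u_*^2e^{u_*}=8$ and $1<u_*<2$.

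## 2 Adaptive stepsize methods

Subsection 2.1 gives the algorithm framework and reduces the lower bound to a construction in a Hilbert space. Subsection 2.2 carries out that construction, and Subsection 2.3 derives the bound. Projected methods are treated in Subsection 2.4.

### 2.1 Algorithm framework

We consider all methods of the following form.

> **Framework for adaptive stepsize gradient (ASG) methods.**
> Let $x_0\in\mathbb R^d$ and integers $N\ge T\ge1$ be given. For $k=0,\dots,T-1$:
>
> 1. Evaluate $\nabla f(x_k)$ and set $\mathcal A_k=x_0+\operatorname{span}\{\nabla f(x_0),\dots,\nabla f(x_k)\}$.
> 2. Receive the restriction of $f$ to $\mathcal A_k$. Evaluate $\nabla f$ at further, adaptively chosen points of $\mathcal A_k$ if desired.
> 3. Choose $\alpha_k\ge0$ and set $x_{k+1}=x_k-\alpha_k\nabla f(x_k)$.
>
> At most $N$ gradients are evaluated in total.

Each choice is an arbitrary deterministic function of the information received so far and of $x_0,L,R,T,N,f^*$. The framework contains the Barzilai–Borwein steps and their cyclic, alternating and limited-memory variants. It also contains Polyak's step and the exact, Armijo, Wolfe and nonmonotone line searches. The budget $N$ will affect only the dimension of the hard instance. A line search that uses function values and directional derivatives needs no additional gradients, so one may then take $N=T$.

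**Definition 1.** Let $H$ be an infinite-dimensional real Hilbert space and let $y_0\in H$ be a unit vector. A *resisting strategy* assigns to each sequence $\alpha_0,\dots,\alpha_{k-1}\ge0$, for $0\le k\le T$, a convex 1-smooth function $F_k:H\to[0,\infty)$ with $F_k(0)=0$. With

$$y_{k+1}=y_k-\alpha_k\nabla F_k(y_k),\qquad \mathcal B_k=y_0+\operatorname{span}\{\nabla F_j(y_j):j\le k\},$$

it must satisfy the following for all $k<T$:

- **(a)** $\nabla F_{k+1}(y_j)=\nabla F_k(y_j)$ for $j\le k$.
- **(b)** For all $y,y'\in\mathcal B_k$,
$$F_{k+1}(y)=F_k(y),\qquad \langle\nabla F_{k+1}(y),\nabla F_{k+1}(y')\rangle=\langle\nabla F_k(y),\nabla F_k(y')\rangle .$$

The next result turns such a strategy into a single finite-dimensional function.

**Proposition 2.1.** *Fix a resisting strategy and an ASG method in dimension $d\ge N+2$. There is a $(1,1)$-instance $(f,x_0)$ with $f^*=0$ such that $f(x_k)=F_k(y_k)$ for all $k\le T$, where $F_k$ and $y_k$ correspond to the stepsizes that the method chooses on $f$.*

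*Proof.* We simulate the method and announce $f^*=0$. Let $v_j\in\mathbb R^d$ be the vector reported as $\nabla f(x_j)$. In iteration $k$, associate with $x=x_0+\sum_{j\le k}c_jv_j$ the point

$$y=y_0+\sum_{j\le k}c_j\nabla F_j(y_j)\in\mathcal B_k .$$

Report $F_k(y)$ as the value at $x$. When a gradient is requested, report a vector such that all vectors reported so far have the same Gram matrix as the gradients of $F_k$ at the associated points. This is possible because $d\ge N$ and because, by (b), the earlier entries of that matrix never change. Equality of the Gram matrices also makes the association $x\mapsto y$ well defined. It sends $x_j$ to $y_j$.

At the end, report one more vector in the same way, for $\nabla F_T(y_T)$. At most $N+1$ vectors have now been reported. Since $d\ge N+2$, there is a linear isometry $J:\mathbb R^d\to H$ that maps each of them to the corresponding gradient of $F_T$ and has $y_0$ in its range. Define

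$$f(x)=F_T\big(y_0+J(x-x_0)\big).$$

This function is convex, 1-smooth and nonnegative. It vanishes at $x_0-J^*y_0$, which is at distance 1 from $x_0$. Moreover $\nabla f(x)=J^*\nabla F_T(y_0+J(x-x_0))$.

By (a) and (b), every answer given in the simulation is correct for $f$. The same argument shows that at each earlier moment the answers were those of some $(1,1)$-instance, so the simulation was legitimate. Since the method is deterministic, its run on $f$ is the simulated run. Finally $f(x_k)=F_T(y_k)=F_k(y_k)$ by (b). ∎

### 2.2 A resisting strategy

#### 2.2.1 Mixtures of chains

A *link* is a convex differentiable function $h:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$ and has a $\frac14$-Lipschitz derivative. In particular $h'\ge0$. Links $h_0,\dots,h_{T+1}$ define the *chain*

$$\varphi(z)=\sum_{j=0}^{T+1}h_j(z_j-z_{j+1}),\qquad z=(z_0,\dots,z_{T+2}).\tag{3}$$

The difference operator has norm at most 2. Hence $\varphi$ is convex, nonnegative and 1-smooth, and $\varphi(0)=0$.

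Fix $\delta\in(0,\frac14)$ and set

$$Z=2+2\delta+\delta^2,\qquad\theta=e^{-\delta^2/2},\qquad q_n=\delta(1-\theta)\theta^n\ \ (n\ge0),\qquad b_{\max}=\frac{\delta^4(1-\theta)}{8}.$$

Partition $[0,1)$ into an interval $I_\infty$ of length $1-\delta$ and intervals $I_n$ of length $q_n$. Let $\Omega$ be a probability space carrying the following independent variables:

- a *rate* $b\in(0,b_{\max}]$, whose law is chosen in Subsection 2.3;
- *lifetimes* $\sigma_0,\dots,\sigma_T$, with density $(s+\delta)^2e^{-s}/Z$ on $(0,\infty)$;
- *labels* $\xi_1,\dots,\xi_{T+1}$, uniform on $[0,1)$.

The density of the lifetimes is chosen so that

$$\mathbb E\big[(\sigma_j+\delta)^{-2};\ \sigma_j>v\big]=e^{-v}/Z\qquad(v\ge0).\tag{4}$$

Take $H=L^2(\Omega;\mathbb R^{T+3})$ and $y_0\equiv(1,0,\dots,0)$. Each $F_k$ will have the form

$$F(y)=\mathbb E\,\varphi_\omega(y(\omega)),\tag{5}$$

where the chain $\varphi_\omega$ depends measurably on $\omega$. Such an $F$ is convex, nonnegative and 1-smooth, with $F(0)=0$ and $\nabla F(y)(\omega)=\nabla\varphi_\omega(y(\omega))$. The function $F$ itself is deterministic; the probability measure only assigns weights to its components.

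#### 2.2.2 The procedure

The idea is as follows. Link $i$ pushes coordinate $i+1$ at a constant speed $g$, at least until the stepsizes add up to $\sigma_i/b$. Short steps use up this lifetime. A long step carries coordinate $i+1$ far ahead, and we respond by placing a new link behind it. Decoy links compensate for this change.

We describe the procedure for a fixed value of $b$. Until Proposition 2.3, expectations are conditional on $b$. Put $w=\delta/b$, and for $g>0$ and $n\ge0$ define

$$r_{g,n}(v)=\int_0^v\min\{(s-ngw)_+,\ gw\}\,ds .$$

For $0\le a\le\frac14$, the function $a\,r_{g,n}$ is a link. Its derivative is 0 for $v\le ngw$ and equals $agw$ for $v\ge(n+1)gw$. To *install decoys at position $j$ with speed $g$* means to set

$$h_j=\tfrac18 r_{g,n}\ \text{ if }\xi_j\in I_n\ (n\ge0),\qquad h_j=0\ \text{ if }\xi_j\in I_\infty .$$

The procedure maintains an index $i$, an elapsed time $t$, an event $E$, and random variables $g,\ell$ on $E$. The numbers $i$ and $t$ depend only on $b$ and the past stepsizes.

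> **The resisting procedure.**
> Set $i=0$, $t=0$, $E=\Omega$, $g=b/(2(\sigma_0+\delta))$ and $\ell=4g$. Let $h_0'(v)=\min\{v_+/4,\,g\}$. Install decoys at position 1 with speed $g$, and let all other links be zero. This defines $F_0$.
>
> On receiving $\alpha=\alpha_k$, obtain $F_{k+1}$ as follows.
>
> **1) Short step, $b\alpha<u_*$.** Keep all links. Replace $E$ by $E\cap\{\sigma_i>b(t+\alpha)\}$ and $t$ by $t+\alpha$.
>
> **2) Long step, $b\alpha\ge u_*$.** Put
> $$n=\lceil t/w\rceil,\qquad u=\min\{b\alpha,1/\delta\},\qquad\rho=\frac{\theta^n(u-2\delta)}{2(\sigma_{i+1}+\delta)}.$$
>
> **2a)** On $E^+=E\cap\{\xi_{i+1}\in I_\infty\}$, set $h_{i+1}=(\rho/w)\,r_{g,n}$ and install decoys at position $i+2$ with speed $\rho g$.
>
> **2b)** Let $I'$ be the initial subinterval of $I_n$ of length $q'$. On $E\cap\{\xi_{i+1}\in I_n\}$, set $h_{i+1}=a'r_{g,n}$ if $\xi_{i+1}\in I'$, and $h_{i+1}=0$ otherwise. The numbers $a'$ and $q'$ are defined in (6).
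>
> **2c)** Replace $(i,t,E,g,\ell)$ by $(i+1,\ 0,\ E^+,\ \rho g,\ (n+1)gw)$.

To define $a'$ and $q'$, let $A_s=(1-\delta)\,\mathbb E(\rho/w)^s$ for $s=1,2$, and put

$$M_1=\frac{q_n}{8}-A_1,\qquad M_2=\frac{q_n}{64}-A_2,\qquad a'=\frac{M_2}{M_1},\qquad q'=\frac{M_1}{a'}.\tag{6}$$

We check that step 2) is well defined. Since $b\le b_{\max}$,

$$0<\frac{\rho}{w}\le\frac{\theta^nb}{2\delta^3}\le\frac{q_n}{16}.$$

Hence $q_n/16\le M_1\le q_n/8$ and $A_2\le A_1/8$. The latter gives $M_1/8\le M_2\le q_n/64$. It follows that $\frac18\le a'\le\frac14$ and $q'\le q_n$. Thus $I'$ exists and all the new functions are links. All the definitions are measurable in $b$.

**Proposition 2.2.** *The procedure is a resisting strategy. Moreover, let $(i,t,E,g,\ell)$ be its state after $k$ steps, and put*

$$\zeta=(\sigma_0,\dots,\sigma_i,\xi_1,\dots,\xi_i),\qquad\Gamma_k=\mathbb E[g^2;E],\qquad\bar E=E\cap\Big\{\xi_{i+1}\in I_\infty\cup\bigcup_{n:\,nw\ge t}I_n\Big\}.$$

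*Then the following statements hold.*

*(i) The event $E$, and on it $g,\ell,h_0,\dots,h_i$, are determined by $\zeta$. On $E$ we have $\sigma_i>bt$ and $h_i'=g$ on $[\ell,\infty)$. Also on $E$, position $i+1$ carries decoys with speed $g$, and $h_j=0$ for $j>i+1$.*

*(ii) On $\bar E$, for every $j\le k$, the coordinates of $y_j$ beyond $i+1$ vanish and $(y_j)_{i+1}\le gt$. In addition,*

$$(y_k)_{i+1}=gt,\qquad (y_k)_i-(y_k)_{i+1}-\ell\ \ge\ 2g(\sigma_i/b-t).\tag{7}$$

*(iii) $\mathbb E[g^2;\ E\cap\{\sigma_i>bt+v\}]=\Gamma_ke^{-v}$ for all $v\ge0$.*

*Proof.* We use induction on $k$. For $k=0$, statement (i) is clear. Statement (iii) follows from (4), with

$$\Gamma_0=b^2/(4Z).\tag{8}$$

Statement (ii) holds because $1=2g(\sigma_0+\delta)/b$ and $\ell=4g\le2g\delta/b$.

Assume that (i)–(iii) hold after $k$ steps and that (a) and (b) held at all earlier steps. By (a), the points $y_0,\dots,y_k$ are gradient iterates for $F_k$. By (ii), on $\bar E$ the derivative of link $i+1$ vanishes at all these iterates. Their gradients on $\bar E$ therefore involve only $h_0,\dots,h_i$. Induction along the iterates, followed by taking linear combinations, gives:

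$$\text{on }\bar E,\text{ each }y\in\mathcal B_k\text{ is determined by }\zeta\text{ and vanishes beyond coordinate }i+1.\tag{9}$$

By (7), the derivative of link $i$ at $y_k$ equals $g$ on $\bar E$. The derivative of link $i-1$, if there is one, is nonnegative. So on $\bar E$,

$$(y_{k+1})_{i+1}=g(t+\alpha),\qquad(y_{k+1})_i\ge(y_k)_i-g\alpha,\qquad(y_{k+1})_j=0\ \ (j>i+1).\tag{10}$$

*Short step.* Here $F_{k+1}=F_k$, so (a) and (b) are trivial, and (i) persists. The new event $\bar E$ is contained in the old one, so (ii) follows from (7) and (10). Statement (iii) for $k$ implies (iii) for $k+1$, with

$$\Gamma_{k+1}=e^{-b\alpha}\,\Gamma_k.\tag{11}$$

*Long step.* The chains change only on

$$D=E\cap\{\xi_{i+1}\in I_\infty\cup I_n\},$$

and $D\subseteq\bar E$ because $nw\ge t$. On $D$, both before and after the change, $h_{i+1}=a\,r_{g,n}$ for a coefficient $a$ that depends only on $(\xi_{i+1},\sigma_{i+1})$. By (9), link $i+2$ has argument zero on $D$ at every point of $\mathcal B_k$. It therefore contributes nothing to values or gradients at those points.

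On $D$, the argument of link $i+1$ at $y_0,\dots,y_k$ is at most $gt\le ngw$. Its derivative there is zero whatever $a$ is. This proves (a).

For (b), let $y\in\mathcal B_k$. By (i) and (9), on $D$ we can write

$$\varphi_\omega(y(\omega))=\phi_y+a\psi_y,\qquad\nabla\varphi_\omega(y(\omega))=\Phi_y+a\Psi_y ,$$

where $\phi_y,\psi_y,\Phi_y,\Psi_y$ are determined by $\zeta$ and are unaffected by the change. The pair $(\xi_{i+1},\sigma_{i+1})$ is independent of $\zeta$. Consequently, the contributions of $D$ to $F(y)$ and to $\langle\nabla F(y),\nabla F(y')\rangle$ depend on $a$ only through

$$\mathbb E[a^s;\ \xi_{i+1}\in I_\infty\cup I_n],\qquad s=1,2.$$

Before the change these moments equal $q_n8^{-s}$. After it they equal $A_s+q'(a')^s=A_s+M_s=q_n8^{-s}$, by (6). This holds for every $b$, and integrating over $b$ proves (b).

It remains to verify (i)–(iii) for the new state. Statement (i) holds by construction, since on $E^+$ the new link $h_{i+1}$ has derivative $\rho g$ on $[(n+1)gw,\infty)$.

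Because $E^+\subseteq\bar E$, the coordinates of $y_0,\dots,y_{k+1}$ beyond $i+1$ vanish on $E^+$. Using (10) and $(n+1)w\le t+2w$, we obtain on $E^+$

$$(y_{k+1})_{i+1}-(n+1)gw\ \ge\ g(\alpha-2w)\ \ge\ \frac{g(u-2\delta)}{b}\ \ge\ \frac{2\rho g\,\sigma_{i+1}}{b}.$$

This gives (ii). Finally, independence and (4) give (iii), with

$$\Gamma_{k+1}=\frac{(1-\delta)\,\theta^{2n}(u-2\delta)^2}{4Z}\,\Gamma_k.\tag{12}$$

This completes the induction. ∎

### 2.3 The lower bound

Relations (11) and (12) lead to an estimate in which the order of the stepsizes plays no role. Define

$$K=\frac{4Ze^{\delta^2}}{(1-\delta)(1-2\delta)^2},\qquad m(v)=\begin{cases}e^{-(1+\delta)v},&0\le v<u_*,\\[2pt] \min\{v,1/\delta\}^2/K,&v\ge u_*.\end{cases}$$

**Proposition 2.3.** *For all nonnegative stepsizes and all $k\le T$,*

$$F_k(y_k)\ \ge\ \frac{1-\delta}{2Z}\ \mathbb E\Big[b\prod_{j<k}m(b\alpha_j)\Big],$$

*where the expectation is over $b$.*

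*Proof.* Fix $b$. At a long step we have $u\ge1$ and $n\le bt/\delta+1$. Thus $u-2\delta\ge(1-2\delta)u$ and $\theta^{2n}\ge e^{-\delta^2-\delta bt}$. The factor in (12) is therefore at least $e^{-\delta bt}m(b\alpha)$.

Here $t$ is the sum of the short steps since the previous long step, or since the start. We distribute the factor $e^{-\delta bt}$ over those short steps. Together with (8) and (11), this gives

$$\Gamma_k\ \ge\ \frac{b^2}{4Z}\prod_{j<k}m(b\alpha_j).$$

On $E\cap\{\xi_{i+1}\in I_\infty\}$, Proposition 2.2(i) and (7) yield

$$\varphi_\omega(y_k(\omega))\ \ge\ g\big((y_k)_i-(y_k)_{i+1}-\ell\big)\ \ge\ \frac{2g^2(\sigma_i-bt)}{b}.$$

Integrating Proposition 2.2(iii) over $v\ge0$ gives $\mathbb E[g^2(\sigma_i-bt);E]=\Gamma_k$. All chains are nonnegative, so the conditional expectation of $\varphi_\omega(y_k(\omega))$ is at least $2(1-\delta)\Gamma_k/b$. Now average over $b$. ∎

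We next choose the law of $b$ so that no single step, whatever its length, reduces the average logarithm of this product by much.

**Proposition 2.4.** *Let $p>p_*$. There exist $\delta\in(0,\frac14)$ and $B<\infty$, depending only on $p$, with the following property. For every $T\ge1$ there is a random variable $b\in[b_{\max}T^{-p},\,b_{\max}]$ such that*

$$\mathbb E\log m(b\alpha)\ \ge\ -2B/T\qquad\text{for all }\alpha\ge0.$$

*Proof.* Put $\gamma=1/p\in(0,1)$. As $\delta\to0$, we have $K\to8$. Hence $\log m(v)$ tends to $-v$ for $v<u_*$, and to $\log(v^2/8)=2\log(v/u_*)-u_*$ for $v\ge u_*$.

Uniformly in $\delta$, the function $|\log m(v)|$ is at most $2v$ on $(0,u_*)$ and at most $2\log v+O(1)$ on $[u_*,\infty)$. By dominated convergence,

$$\int_0^\infty\frac{\log m(v)}{v^{1+\gamma}}\,dv\ \longrightarrow\ u_*^{-\gamma}\Big(\frac{2}{\gamma^2}-\frac{u_*}{\gamma}-\frac{u_*}{1-\gamma}\Big)=\frac{2u_*^{-\gamma}\,(p-p_*)}{\gamma(1-\gamma)}\ >\ 0 .$$

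Fix $\delta$ so small that the integral is positive and $\sqrt K\le1/\delta$. Since $K\ge8>u_*^2$, the function $\log m$ is negative on $(0,\sqrt K)$ and nonnegative on $[\sqrt K,\infty)$. Therefore

$$\int_s^\infty\frac{\log m(v)}{v^{1+\gamma}}\,dv\ \ge\ 0\qquad\text{for every }s>0.\tag{13}$$

Also $B=\sup_{v\ge0}|\log m(v)|$ is finite.

Let $b_0=b_{\max}T^{-p}$, and let $\tilde b$ satisfy $\mathbb P(\tilde b>s)=(b_0/s)^\gamma$ for $s\ge b_0$. For $\alpha>0$, inequality (13) gives

$$\mathbb E\log m(\tilde b\alpha)=\gamma(b_0\alpha)^\gamma\int_{b_0\alpha}^\infty\frac{\log m(v)}{v^{1+\gamma}}\,dv\ \ge\ 0 .$$

For $\alpha=0$ the expectation is zero. Set $b=\min\{\tilde b,b_{\max}\}$. Then $b\ne\tilde b$ with probability $1/T$, so replacing $\tilde b$ by $b$ changes the expectation by at most $2B/T$. ∎

We can now prove the main result.

**Theorem 2.5.** *For every $p>p_*$ there is a constant $c_p>0$ with the following property. Let $L,R>0$, $N\ge T\ge1$, $d\ge N+2$ and $x_0\in\mathbb R^d$. For every deterministic method in the framework ASG, there is an $(L,R)$-instance $(f,x_0)$ on which*

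$$\min_{0\le k\le T}f(x_k)-f^*\ \ge\ c_p\,\frac{LR^2}{T^p}.$$

*Proof.* The scaling $f\mapsto LR^2f(\cdot/R)$ reduces the statement to $L=R=1$. Take $\delta$, $B$ and $b$ from Proposition 2.4. By Proposition 2.3 and Jensen's inequality, for all stepsizes and all $k\le T$,

$$F_k(y_k)\ \ge\ \frac{(1-\delta)b_{\max}}{2Z\,T^p}\exp\Big(\sum_{j<k}\mathbb E\log m(b\alpha_j)\Big)\ \ge\ \frac{(1-\delta)b_{\max}e^{-2B}}{2Z}\cdot\frac1{T^p}.$$

The constant depends only on $p$. Propositions 2.2 and 2.1 now provide the instance. ∎

### 2.4 Spectral projected gradient methods

We return to problem (1), with $\mathcal U$ closed and convex, and write $P_{\mathcal U}$ for the projection onto $\mathcal U$. Call a deterministic method *of SPG type* if, in iteration $k$, it evaluates $\nabla f(x_k)$, examines the values of $f$ at points

$$x_k+\lambda\big(P_{\mathcal U}(x_k-\beta\nabla f(x_k))-x_k\big),\qquad0\le\beta\le\alpha_{\max},\quad0\le\lambda\le1,\tag{14}$$

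and selects one of these points as $x_{k+1}$. Here $\alpha_{\max}<\infty$ is the usual safeguard.

The method of [3] used in [10] is of this type. It remains so if the spectral formula, the memory, the acceptance test or the backtracking rule is replaced by any other deterministic one.

**Theorem 2.6.** *Let $p>p_*$, $T\ge1$, $d\ge T+2$ and $L>0$. Suppose that $\mathcal U\subseteq\mathbb R^d$ contains the ball of radius $r$ about $x_0$, and let*

$$0<R\le\frac{r}{1+(1+\alpha_{\max}L)^T}.$$

*For every method of SPG type, there is an $(L,R)$-instance $(f,x_0)$ with a minimizer in $\mathcal U$ within distance $R$ of $x_0$, on which*

$$\min_{0\le k\le T}f(x_k)-f^*\ \ge\ c_p\,\frac{LR^2}{T^p}.$$

*The constant $c_p$ is that of Theorem 2.5. In particular, it does not depend on $\alpha_{\max}$.*

*Proof.* Deleting $P_{\mathcal U}$ from (14) produces an ASG method with $N=T$. Let $f$ be its instance from Theorem 2.5, and let $x^*$ be a minimizer with $\|x_0-x^*\|\le R$. For $0\le\beta\le\alpha_{\max}$,

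$$\|x-\beta\nabla f(x)-x^*\|\le(1+\alpha_{\max}L)\|x-x^*\| .$$

Thus $x^*$, and every point that would be projected during the first $T$ iterations, lies within distance $r$ of $x_0$. The projections have no effect, and the two methods coincide on $f$. ∎

**Remark 2.7.** The theorem applies to the box $[-1,1]^d$ with starting point 0. The restriction on $R$ only keeps the constraints inactive; for a prescribed $R$ one can enlarge the box instead. A duality gap is at least $f(x_k)-f^*$, so the bound also applies to termination tests based on a duality gap.

## 3 Continuous stepsize rules

The exponent in Theorem 2.5 allows for arbitrary discontinuities in the rule. In this section we determine the optimal worst case exactly when the rule is continuous, by reducing it to the case of fixed schedules.

Fix $0\le\mu<L$, $R>0$, $T\ge1$ and $0<\bar\alpha<\infty$. Let $\mathcal I$ be the set of $\mu$-strongly convex $(L,R)$-instances in all finite dimensions, normalized so that $f^*=0$. For $\mu=0$ this means all convex instances.

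For $P\in\mathcal I$ and a fixed schedule $\alpha\in[0,\bar\alpha]^T$, let $e(\alpha,P)=f(x_T)$. This is continuous in $\alpha$. The optimal worst-case error of fixed schedules is

$$V=\inf_{\alpha\in[0,\bar\alpha]^T}\ \sup_{P\in\mathcal I}e(\alpha,P)<\infty .$$

**Definition 2.** The *data* at iteration $k$ consist of the previous stepsizes, the Gram matrix of $\nabla f(x_0),\dots,\nabla f(x_k)$, and the line functions $s\mapsto f(x_j-s\nabla f(x_j))$ on $[0,\bar\alpha]$ for $j\le k$. Line functions carry the uniform norm. A *continuous rule* chooses $\alpha_k\in[0,\bar\alpha]$ as a function of the data. This function must be continuous on the set of data that arise in the rule's own runs and whose line functions are strictly convex.

Examples are fixed schedules, exact line search on $[0,\bar\alpha]$, the truncated Polyak step, and both safeguarded Barzilai–Borwein steps without backtracking, including their cyclic versions.

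**Theorem 3.1.** *Every continuous rule satisfies $\sup_{P\in\mathcal I}f(x_T)\ge V$. Hence continuous rules and fixed schedules have the same optimal worst-case error over $\mathcal I$.*

*Proof.* Let $0<\eta<1$. The open sets $\{\alpha:e(\alpha,P)>V-\eta\}$, for $P\in\mathcal I$, cover the compact cube $[0,\bar\alpha]^T$. Hence there are $P_1,\dots,P_M\in\mathcal I$ with

$$\max_{1\le j\le M}e(\alpha,P_j)>V-\eta\qquad\text{for all }\alpha\in[0,\bar\alpha]^T.\tag{15}$$

Let $P_0\in\mathcal I$ be a quadratic with $T+1$ distinct eigenvalues in $(\mu,L)$, whose initial gradient has a nonzero component in each eigenspace. A gradient step annihilates at most one such component. The gradient therefore does not vanish during $T$ steps, and all line functions of $P_0$ are strictly convex.

Write $P_j=(f_j,x_0^j)$. For $\pi$ in the unit simplex of $\mathbb R^M$, put $\nu_0=\eta$ and $\nu_j=(1-\eta)\pi_j$. Define an instance $P_\pi$ on the product of the spaces with $\nu_j>0$ by

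$$f_\pi(x)=\sum_{j:\,\nu_j>0}\nu_jf_j\big(x^j/\sqrt{\nu_j}\big),\qquad x_0=\big(\sqrt{\nu_j}\,x_0^j\big)_j .$$

Then $P_\pi\in\mathcal I$. A gradient step on $f_\pi$ acts on $x^j/\sqrt{\nu_j}$ as a gradient step on $f_j$ with the same stepsize. So, for a fixed schedule, the Gram matrices, line functions and final error of $P_\pi$ are the $\nu$-weighted sums of those of the $P_j$.

These sums are jointly continuous in $\pi$ and the schedule. The line functions are strictly convex because $\nu_0>0$. By induction on $k$, the schedule $\alpha(\pi)$ that the rule generates on $P_\pi$ is continuous in $\pi$.

By (15), the formula

$$\Theta(\pi)_j=\frac{\big(e(\alpha(\pi),P_j)-V+\eta\big)_+}{\sum_{l=1}^M\big(e(\alpha(\pi),P_l)-V+\eta\big)_+}$$

defines a continuous map of the simplex into itself. By Brouwer's theorem it has a fixed point $\pi$. At this point, $e(\alpha(\pi),P_j)>V-\eta$ whenever $\pi_j>0$. The error of the rule on $P_\pi$ is therefore at least $(1-\eta)(V-\eta)$. Letting $\eta\to0$ completes the proof. ∎

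**Remark 3.2.** Theorem 3.1 transfers to continuous rules every lower bound on the final objective error of fixed nonnegative schedules, with no loss in the constant. For $\mu=0$, this includes the bounds of [7, 11, 14].

## 4 Concluding remarks

We have shown that, for smooth convex minimization in high dimension, no deterministic choice of nonnegative stepsizes gives a gradient method the rate of Nesterov's method. The framework ASG supplies the whole objective on the span of the past gradients, so the obstacle is the restriction to the current gradient direction. The good performance of spectral methods reported in [10] therefore cannot be explained by an $O(LR^2/T^2)$ guarantee over all smooth convex functions.

Several questions remain open. The optimal exponent for the framework ASG lies between $p_s\approx1.27$ and $p_*\approx1.70$, and we do not know its value. Our hard function depends on the decisions of the method, so Theorem 2.5 does not bound the expected error of a randomized rule. Strong convexity is covered here only for continuous rules. Finally, we do not know whether the structure of the log-determinant objective allows some stepsize rule to match accelerated methods on covariance selection itself.
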